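\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathcal C}
\newcommand{\D}{\mathsf D}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}
\newcommand{\pto}{\stackrel{P}{\longrightarrow}}
\allowdisplaybreaks
\title[SEM for diffusion processes without a balance condition]{Structural equation modeling with latent variables for diffusion processes without a balance condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
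\begin{document}
\begin{abstract}
We study structural equation modeling (SEM) for latent diffusion processes sampled $n$ times with step $h_n$. The existing theory requires $nh_n^2\to0$. We give an estimator of the structural parameters and a chi-squared goodness-of-fit test that are valid however slowly $h_n$ tends to zero, with unknown drifts and possibly stochastic volatilities. For constant volatilities and drifts of class $C^r$, we find and attain the efficiency bound of the structural parameters for every sampling design. The bound depends only on whether $nh_n^{2r+2}\to0$. For the volatility of a latent factor, the minimax rate is $n^{-1/2}+h_n^{r+1}$ up to a factor $n^{o(1)}$.
\end{abstract}
\maketitle

\section{Introduction}
Our subject is structural equation modeling (SEM) in continuous time. The observable processes $X_{1,t}\in\R^{p_1}$ and $X_{2,t}\in\R^{p_2}$ obey the LISREL equations
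\[
X_{1,t}=\Lambda_1\xi_t+\delta_t,\qquad X_{2,t}=\Lambda_2\eta_t+\varepsilon_t,\qquad \eta_t=B_0\eta_t+\Gamma\xi_t+\zeta_t .
\]
Here $\xi,\eta$ are latent common factors, $\delta,\varepsilon,\zeta$ are latent unique factors, the matrices are constant, and $\Psi=\mathbb I-B_0$ is invertible. Stack $X_1,X_2$ into $X\in\R^p$ and $\xi,\delta,\varepsilon,\zeta$ into $Y\in\R^d$. The model is then
\begin{equation}\label{model}
X_t=\Lambda Y_t,\qquad
\Lambda=\begin{pmatrix}\Lambda_1&\mathbb I&O&O\\ \Lambda_2\Psi^{-1}\Gamma&O&\mathbb I&\Lambda_2\Psi^{-1}\end{pmatrix},\qquad
\dd Y_t=b_t\,\dd t+S_t\,\dd W_t ,
\end{equation}
with $Y_0$ non-random and $W$ a standard Wiener process in $\R^d$. The coordinates of $Y$ fall into independent \emph{blocks}. These are either $\xi,\delta,\varepsilon,\zeta$ or the parts of a given finer partition, as when the unique factors have independent coordinates. The data are $X_{t_0},\dots,X_{t_n}$, where $t_i=ih$. Throughout, $h=h_n\to0$ and $T=nh\to\infty$.

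The likelihood theory of SEM for independent data goes back to J\"oreskog \cite{J}. Kusano and Uchida \cite{KU} introduced \eqref{model} with $b_t=b(Y_t)$, an unknown function $b$ and a constant $S$. They fitted the covariance structure $\Lambda SS^\top\Lambda^\top$ to the realized covariance. Under the balance condition $nh^2\to0$, they proved that the estimator is asymptotically normal and that the quasi-likelihood ratio statistic is asymptotically chi-squared. Their later work on sparse estimation \cite{KUs}, jumps \cite{KUj} and model selection \cite{KUb} either keeps this condition or fixes $T$.

For a fully observed diffusion with a parametric drift, the balance condition can be relaxed or removed; see Kessler \cite{Kes}, Uchida and Yoshida \cite{UY} and S{\o}rensen \cite{Sor}. Those methods use conditional moments given the current state. They do not apply to \eqref{model}, where the state is latent, $X$ need not be Markov, and the drift has no parametric form.

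We obtain the following results.
\begin{enumerate}
\item \emph{No balance condition is needed} for a chi-squared test of fit, or for $\sqrt n$-normal estimation of the parameters that we call structural. The volatilities may be stochastic, a case left open in \cite{KU}. When every block has a free volatility matrix, all loadings and path coefficients are structural, and the procedures of \cite{KU} need no change (Theorems \ref{t1} and \ref{t2}, Corollary \ref{cor}).
\item For constant volatilities and drifts of class $C^r$, a corrected realized covariance gives all the limit laws of \cite{KU}, for the whole parameter, when $nh^{2r+2}\to0$. Under the assumptions of \cite{KU}, this replaces $nh^2\to0$ by $nh^{10}\to0$ and makes ergodicity unnecessary (Theorems \ref{t3} and \ref{t4}).
\item In the setting of (2), the two procedures are efficient in complementary ranges: the second when $nh^{2r+2}\to0$, and the first for every other design (Theorem \ref{t5}).
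\item In the same setting, the volatility of a latent factor has minimax rate $n^{-1/2}+h^{r+1}$, up to a factor $n^{o(1)}$ (Theorem \ref{t6}).
\end{enumerate}

Several ideas come from earlier work. The mechanism behind (1) is the asymptotic robustness found for independent data by Anderson and Amemiya \cite{AA,AA2} and Browne and Shapiro \cite{BS}. We combine it with the treatment of overparameterized models by Shapiro \cite{Sh}. Extrapolation over lags, used in (2), was proposed by Stanton \cite{St}, and Fan and Zhang \cite{FZ} showed that it inflates the variance. We avoid the inflation by using widely separated lags, in the spirit of the multi-scale estimator of Zhang \cite{Z}. One estimate uses time reversal, following F\"ollmer \cite{F} and Lyons and Zheng \cite{LZ}. The lower bounds rest on the fact that a rapidly oscillating drift looks like a reduced volatility in subsampled data; see Pavliotis and Stuart \cite{PS}. To turn this into a bound in total variation we match iterated integrals, a device familiar from cubature on Wiener space \cite{LV}.

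The loadings are constant and the dimension is fixed in this paper. We claim efficiency only for constant volatilities, and we do not determine the factor $n^{o(1)}$ in (4).

Section 2 fixes the notation and assumptions, and Section 3 states the results. Section 4 applies them to the example of \cite{KU}. The theorems are proved in Section 5, apart from three lemmas whose proofs form the Appendix.

\section{Notation and assumptions}
We write $|\cdot|$ and $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_2$ for the norm of $L^2(\PP)$, and $\TV(P,P')=\sup_E|P(E)-P'(E)|$. Put $\bar p=p(p+1)/2$. A function is in $C^r_\uparrow$ if its derivatives of order at most $r$ are continuous and grow polynomially. The positive constants $c,C$ may change from line to line.

Let $A_t=S_tS_t^\top$, and let $A$ be a constant block diagonal matrix, the long-run value of $A_t$. The first two assumptions allow stochastic volatility.
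\begin{itemize}
\item[\textbf{[A1]}] (a) $S_t$ is block diagonal. The components of $(b,S,W)$ in different blocks are adapted to independent filtrations, and each block of $W$ is a Wiener process for its filtration.

\noindent(b) $\sup_t\E[|b_t|^k+\|S_t\|^k]<\infty$ for every $k\geq 1$.
\item[\textbf{[A2]}] (a) $\int_0^T\!\int_0^T\|\E[b_sb_t^\top]\|^2\,\dd s\,\dd t=o(n)$.

\noindent(b) $\int_0^T\!\int_0^T\|\E[(A_s-A)\otimes(A_t-A)]\|\,\dd s\,\dd t=O(T)$.
\end{itemize}
The next one describes the diffusion model, with an integer $r\ge1$.
\begin{itemize}
\item[\textbf{[B$_r$]}] $S_t=S=A^{1/2}$ and $b_t=b(Y_t)$, where $b\in C^r_\uparrow$ is globally Lipschitz. Moreover $\sup_t\E|Y_t|^k<\infty$ for every $k\geq 1$.
\end{itemize}

A parametric model consists of smooth maps $\Lambda(\theta)$ and $A(\theta)$ on a compact set $\Theta\subset\R^q$, such that $\Sigma(\theta)=\Lambda(\theta)A(\theta)\Lambda(\theta)^\top>0$. Except under the alternative hypothesis, $(\Lambda,A)=(\Lambda(\theta_0),A(\theta_0))$ for an interior point $\theta_0$. Put $\Sigma_0=\Sigma(\theta_0)$. A dot denotes the differential at $\theta_0$, so $\dot\Sigma u$ is a symmetric matrix for $u\in\R^q$.

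On symmetric $p\times p$ matrices we use the inner product
\[
\langle B,B'\rangle_0=\tfrac12\tr(\Sigma_0^{-1}B\Sigma_0^{-1}B'),
\]
with norm $|\cdot|_0$, and $G$ denotes a standard Gaussian element of this Euclidean space. The information matrix $I$ is given by $u^\top Iu=|\dot\Sigma u|_0^2$. Its inverse is the asymptotic covariance in Theorem 2 of \cite{KU}.

Let $\mathbb H$ be the space of symmetric block diagonal $d\times d$ matrices, and set
\[
\Sigma^*(\theta,H)=\Lambda(\theta)\{A(\theta)+H\}\Lambda(\theta)^\top,\qquad
\mathcal N=\{\Lambda(\theta_0)H\Lambda(\theta_0)^\top:H\in\mathbb H\}.
\]
\begin{itemize}
\item[\textbf{[C1]}] $\Sigma(\theta)=\Sigma_0$ only if $\theta=\theta_0$, and $\dot\Sigma$ has rank $q$.
\item[\textbf{[C2]}] The differential of $\Sigma^*$ has constant rank $q^*$ near $(\theta_0,0)$.
\item[\textbf{[D]}] At $\theta_0$, $A$ is positive definite and neither $\Lambda_1$ nor $\Lambda_2$ has a zero row.
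\end{itemize}

\begin{remark}
The assumptions of Theorem 2 in \cite{KU} imply [A1], [A2](b), [B$_4$] and [C1]. The integral in [A2](a) is $O(T^2)$, so their condition $nh^2\to0$ implies [A2](a) as well. If $\|\E[b_sb_t^\top]\|$ is bounded by a square integrable function of $t-s$, the integral is $O(T)$ and [A2](a) holds for every design. Assumption [D] is used only in Section 3.3.
\end{remark}

For optimality statements, fix $C_0\ge2$. Let $\mathcal B_r$ be the set of drifts $b\in C^r$ such that each block of $b(y)$ depends only on the same block of $y$, and
\[
|b(0)|\le C_0,\qquad |\partial^\alpha b|\le C_0\quad(1\le|\alpha|\le r),\qquad y^\top b(y)\le C_0-|y|^2/C_0 .
\]
We write $\PP_{\theta,b}$ for the law of the data when $\Lambda=\Lambda(\theta)$, $S_t=A(\theta)^{1/2}$, $b_t=b(Y_t)$ and $Y_0=0$.

\begin{remark}\label{unif}
Under [D], the assumptions [A1], [A2] and [B$_r$] hold for every design, uniformly in $b\in\mathcal B_r$ and in $\theta$ near $\theta_0$. Indeed, It\^o's formula gives the moment bounds and shows that $|y|^2$ is a Lyapunov function. The transition densities at time one are uniformly bounded below on compact sets \cite{Ar}. By Harris' theorem \cite{HM}, these two facts give an invariant law $\pi$ with $|\E_y b(Y_t)-\pi(b)|\le Ce^{-ct}(1+|y|^2)$. Stationarity forces $\pi(b)=0$, so $\|\E[b_sb_t^\top]\|\le Ce^{-c|t-s|}$.
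\end{remark}

\section{Main theorems}
The realized covariance at lag $\ell$ and the quasi-likelihood contrast are
\begin{gather*}
Q^{(\ell)}=\frac1{(n-\ell+1)\ell h}\sum_{i=0}^{n-\ell}(X_{t_{i+\ell}}-X_{t_i})(X_{t_{i+\ell}}-X_{t_i})^\top,\\
F(Q,\Sigma)=\log\det\Sigma-\log\det Q+\tr(\Sigma^{-1}Q)-p .
\end{gather*}
When $Q$ is not positive definite, estimators based on $F(Q,\cdot)$ are set to a fixed point of $\Theta$ and test statistics to zero. We test
\[
H_0:\ (\Lambda,A)=(\Lambda(\theta),A(\theta))\text{ for some }\theta
\qquad\text{against}\qquad
H_1:\ \Lambda A\Lambda^\top\notin\Sigma(\Theta).
\]
Under $H_1$ the data may come from any model \eqref{model} with $\Lambda A\Lambda^\top>0$, and [C1], [C2] are not required.

\subsection{Arbitrary sampling designs}
Put $\varrho_n=(h+T^{-1})^{1/4}$. Let $(\hat\theta_n^*,\hat H_n)$ minimize $F(Q^{(1)},\Sigma^*(\theta,H))$ over $\theta\in\Theta$ and $H\in\mathbb H$ with $\|H\|\le\varrho_n$, and let $\mathbb T_n^*$ be $n$ times the minimum. The matrix $H$ absorbs the errors that arise within the blocks.

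A smooth real function $\psi(\theta)$ is \emph{structural} if there is a smooth $\bar\psi$ with
\[
\psi(\theta)=\bar\psi(\Sigma^*(\theta,H))\qquad\text{for all $(\theta,H)$ near $(\theta_0,0)$}.
\]
In words, $\psi$ stays locally identified when the volatility matrices of the blocks are left free. For any smooth $\psi$ define, with $0/0=0$,
\[
V(\psi)=\sup_{u}\frac{(\dot\psi u)^2}{|\dot\Sigma u|_0^2}=\dot\psi I^{-1}\dot\psi^\top,\qquad
V^*(\psi)=\sup_{u\in\R^q,\ B\in\mathcal N}\frac{(\dot\psi u)^2}{|\dot\Sigma u+B|_0^2}\in[V(\psi),\infty].
\]

\begin{theorem}\label{t1}
Under [A1], [A2], [C1] and [C2], as $h\to0$ and $nh\to\infty$, we have $\hat\theta_n^*\pto\theta_0$. For every structural $\psi$, $V^*(\psi)$ is finite and
\[
\sqrt n\,\{\psi(\hat\theta^*_n)-\psi(\theta_0)\}\dto N(0,V^*(\psi)).
\]
\end{theorem}
Structural functions form a linear space, so the convergence also holds jointly.

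\begin{theorem}\label{t2}
Under the assumptions of Theorem \ref{t1}, $\mathbb T_n^*\dto\chi^2_{\bar p-q^*}$ under $H_0$, and $\mathbb T_n^*\pto\infty$ under $H_1$.
\end{theorem}

Call the model \emph{saturated} if the non-duplicated entries of the blocks of $A(\theta)$ are separate coordinates of $\theta$, and $\Lambda(\theta)$ depends only on the remaining coordinates. The latter are the loadings and path coefficients.

\begin{corollary}\label{cor}
Suppose that the model is saturated and satisfies [C1]. Then [C2] holds with $q^*=q$. Every smooth function $\psi$ of the loadings and path coefficients is structural, with $V^*(\psi)=V(\psi)$. Theorems \ref{t1} and \ref{t2} also hold with $\varrho_n=0$, that is, for the estimator and the test of \cite{KU}.
\end{corollary}

\subsection{Inference on the whole parameter}
For an integer $K\ge2$ let $\mathcal L=\{1,K,2K,\dots,rK\}$, and extrapolate to lag zero:
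\[
\hat Q=\sum_{\ell\in\mathcal L}c_\ell Q^{(\ell)},\qquad c_\ell=\prod_{\ell'\in\mathcal L\setminus\{\ell\}}\frac{\ell'}{\ell'-\ell}.
\]
Let $Q_\circ^{(\ell)}$ be $Q^{(\ell)}$ computed from the unobserved driftless process $\Lambda SW$.

\begin{theorem}\label{t3}
Under [B$_r$], for all large $n$ and $2\le K\le\min(h^{-1},\sqrt n)$,
\[
\|\hat Q-Q_\circ^{(1)}\|_2\le C\{(nK)^{-1/2}+K^rh^{r+1}\}.
\]
The constant depends only on $r$, the dimensions, the constants in [B$_r$] and bounds for $\Lambda$ and $A$.
\end{theorem}
No ergodicity is assumed here, and $A$ may be singular. Let $\hat\theta_n$ minimize $F(\hat Q,\Sigma(\theta))$ over $\Theta$, and let $\mathbb T_n$ be $n$ times the minimum.

\begin{theorem}\label{t4}
Assume [B$_r$], [C1] and $nh^{2r+2}\to0$. Choose $K\to\infty$ so slowly that $K\le\min(h^{-1},\sqrt n)$ and $K^{2r}nh^{2r+2}\to0$. Then, under $H_0$,
\[
\sqrt n(\hat Q-\Sigma_0)\dto G,\qquad \sqrt n(\hat\theta_n-\theta_0)\dto N_q(0,I^{-1}),\qquad \mathbb T_n\dto\chi^2_{\bar p-q}.
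\]
Under $H_1$, $\mathbb T_n\pto\infty$.
\end{theorem}

\subsection{Optimality}
An estimator $\tilde\psi_n$ is \emph{regular} if $\sqrt n\{\tilde\psi_n-\psi(\theta_n)\}$ has one and the same limit law under $\PP_{\theta_n,b_n}$, for all $\theta_n=\theta_0+u/\sqrt n$ and all sequences $b_n\in\mathcal B_r$. Its \emph{asymptotic variance} is the variance of that law.

\begin{theorem}\label{t5}
Assume [C1] and [D], and let $\psi$ be smooth.
\begin{itemize}
\item[(i)] If $nh^{2r+2}\to0$, every regular estimator has asymptotic variance at least $V(\psi)$. The estimator $\psi(\hat\theta_n)$ of Theorem \ref{t4} is regular and attains this bound.
\item[(ii)] If $\limsup nh^{2r+2}>0$, every regular estimator has asymptotic variance at least $V^*(\psi)$, and none exists when $V^*(\psi)=\infty$. If [C2] holds and $\psi$ is structural, $\psi(\hat\theta_n^*)$ is regular and attains this bound.
\end{itemize}
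\end{theorem}

The last theorem shows what remains possible for a volatility parameter. For a ball $\Theta_0$ centred at $\theta_0$, put
\[
\mathcal R_n=\inf_{\tilde\theta_n}\ \sup_{\theta\in\Theta_0,\ b\in\mathcal B_r}\E_{\theta,b}|\tilde\theta_n-\theta^{(1)}|,
\]
where the infimum runs over all estimators.

\begin{theorem}\label{t6}
Assume [C1] and [D]. Suppose that $\theta^{(1)}$ is the entry $A_{11}$, the squared volatility of the first coordinate of $\xi$, and enters the model nowhere else. Let $\Theta_0$ be small enough. Then, for every $\gamma>0$ and all large $n$,
\[
c\,(n^{-1/2}+n^{-\gamma}h^{r+1})\le\mathcal R_n\le C\,(n^{-1/2}+h^{r+1}).
\]
The estimator $\hat\theta_n$ with $K=2$ attains the upper bound in every coordinate. Moreover, $\sqrt n\,\mathcal R_n$ is bounded if and only if $nh^{2r+2}$ is bounded.
\end{theorem}

\section{Examples}
In the model of \cite[Section 4]{KU}, $p_1=4$, $p_2=2$, $B_0=0$, $\Gamma\in\R^{1\times2}$ and
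\[
\Lambda_1=\begin{pmatrix}1&\lambda_1&0&0\\0&0&1&\lambda_2\end{pmatrix}^\top,\qquad\Lambda_2=(1,\lambda_3)^\top .
\]
The volatility matrices $\Sigma_{\xi\xi}$ of $\xi$ and $\Sigma_{\zeta\zeta}$ of $\zeta$ are free, and those of $\delta$ and $\varepsilon$ are diagonal. Thus $\bar p=21$ and $q=15$.

\subsection{Independent unique factors}
Suppose that the coordinates of $\delta$ and $\varepsilon$ are independent, as in the simulations of \cite{KU}. There are then eight blocks, and the model is saturated. By Corollary \ref{cor}, the $\chi^2_6$ limit of the test and the normal limit for $(\lambda_1,\lambda_2,\lambda_3,\Gamma)$ found in \cite{KU} hold for every design. In contrast, $(\Sigma_{\xi\xi})_{11}$ is subject to Theorem \ref{t6}. For $r=4$ and $h=n^{-1/20}$, its minimax rate is $n^{-1/4+o(1)}$, while the loadings keep the rate $n^{-1/2}$.

\subsection{Unique factors coupled through their drifts}
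Now take the four blocks $\xi,\delta,\varepsilon,\zeta$, as in the general theory of \cite{KU}. The two diagonal blocks of $\Sigma^*$ are then free and contribute $13$ dimensions. The off-diagonal block is
\[
(x_1,\lambda_1x_1,x_2,\lambda_2x_2)^\top(1,\lambda_3),\qquad x=(\Sigma_{\xi\xi}+H_{\xi\xi})\Gamma^\top,
\]
and $x=(6,10)^\top$ at the true value. Hence [C2] holds with $q^*=18$, and $\mathbb T_n^*$ has three degrees of freedom. Each $\lambda_j$ is a ratio of two entries, so it is structural.

A change of $\Gamma$ can be offset by $H$, so $V^*=\infty$ for both path coefficients. For $r=4$, they have regular estimators exactly when $nh^{10}\to0$.

\section{Proofs}
\begin{lemma}\label{proj}
Let $\mathcal M\ni\Sigma_0$ be an embedded smooth manifold of positive definite matrices, and let $\Pi$ be the orthogonal projection onto its tangent space at $\Sigma_0$. Let $\Sigma_n\in\mathcal M$ and $Q_n$ be random, with $\Sigma_n\pto\Sigma_0$ and $\sqrt n(Q_n-\Sigma_n)\dto G'$. Suppose that, with probability tending to one, $\hat\Sigma_n$ minimizes $F(Q_n,\cdot)$ over a subset of $\mathcal M$ containing all points of $\mathcal M$ within $n^{-1/3}$ of $\Sigma_n$. Then
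\[
\sqrt n(\hat\Sigma_n-\Sigma_n)\dto\Pi G',\qquad nF(Q_n,\hat\Sigma_n)\dto|G'-\Pi G'|_0^2 .
\]
\end{lemma}
\begin{proof}
$F(Q,\Sigma)$ is the sum of $x-1-\log x$ over the eigenvalues $x$ of $\Sigma^{-1}Q$. Hence $F(Q,\Sigma)=|Q-\Sigma|_0^2(1+o(1))$ as $Q,\Sigma\to\Sigma_0$. Also, $F(Q_n,\hat\Sigma_n)\le F(Q_n,\Sigma_n)=O_p(n^{-1})$ gives $\hat\Sigma_n-\Sigma_n=O_p(n^{-1/2})$. On bounded sets, $\sqrt n(\mathcal M-\Sigma_n)$ converges to the tangent space at $\Sigma_0$. So $\sqrt n(\hat\Sigma_n-\Sigma_n)$ is within $o_p(1)$ of that space, and it minimizes the distance to $\sqrt n(Q_n-\Sigma_n)$ up to $o_p(1)$. It therefore equals $\Pi\sqrt n(Q_n-\Sigma_n)+o_p(1)$, and both claims follow.
\end{proof}

\begin{lemma}\label{cross}
Under [A1] and [A2] there are random $H_n\in\mathbb H$ with $H_n=O_p(h^{1/2}+T^{-1/2})$ and
\[
\sqrt n\{Q^{(1)}-\Lambda(A+H_n)\Lambda^\top\}\dto G',
\]
where $G'$ is Gaussian. Under $H_0$, $G'$ can be realized jointly with $G$ so that $G-G'\in\mathcal N$.
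\end{lemma}
\begin{proof}
Let $Q_Y$ be the realized covariance of $Y$, so $Q^{(1)}=\Lambda Q_Y\Lambda^\top$. Let $A+H_n$ be the block diagonal part of $Q_Y$. Write $Y_{t_i}-Y_{t_{i-1}}=\sqrt h\,z_i+\beta_i$ with $\beta_i=\int_{t_{i-1}}^{t_i}b_t\dd t$. By It\^o's formula,
\[
z_iz_i^\top=A+D_i+m_i,\qquad D_i=\frac1h\int_{t_{i-1}}^{t_i}(A_t-A)\dd t,
\]
where $z_i$ and $m_i$ are martingale differences. All moments of $z_i$, $m_i$, $D_i$ and $\beta_i/h$ are bounded. With [A2](b), this gives the order of $H_n$.

The blocks are conditionally independent given the past. Hence a martingale difference of one block, multiplied by variables of other blocks with the same index $i$, is again a martingale difference.

Let $j,k$ be coordinates in different blocks, and expand $\sqrt n(Q_Y)_{jk}$. The terms of type $z\beta$ contribute $O_p(\sqrt h)$. By independence and the Cauchy--Schwarz inequality,
\[
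\E\Bigl|\frac1{\sqrt n\,h}\sum_i\beta_i^j\beta_i^k\Bigr|^2
=\frac1{nh^2}\sum_{i,i'}\E[\beta_i^j\beta_{i'}^j]\,\E[\beta_i^k\beta_{i'}^k]
\le\frac1n\int_0^T\!\!\int_0^T\|\E[b_sb_t^\top]\|^2\dd s\,\dd t\to0 .
\]
There remain the martingales $n^{-1/2}\sum_iz_i^jz_i^k$. For two such pairs we claim that
\begin{equation}\label{qv}
\frac1n\sum_iz_i^jz_i^kz_i^{j'}z_i^{k'}\pto A_{jj'}A_{kk'}+A_{jk'}A_{kj'} .
\end{equation}
If some block occurs exactly once among the four indices, the summands are martingale differences and both limits are zero. Otherwise we may suppose that $j,j'$ share one block and $k,k'$ another. Expand $(A+D_i+m_i)_{jj'}(A+D_i+m_i)_{kk'}$. Terms containing $m_i$ are martingale differences. The averages of the other terms containing $D_i$ have second moment $O(1/T)$, by [A2](b) and independence. This proves \eqref{qv}.

Let $G_Y$ be the centred symmetric Gaussian matrix whose covariances, for all indices, are given by the right side of \eqref{qv}. By the martingale central limit theorem \cite[Theorem 3.2]{HH}, $\sqrt n(Q_Y-A-H_n)$ converges in law to the part $G_Y'$ of $G_Y$ outside the blocks. Take $G'=\Lambda G_Y'\Lambda^\top$ and $G=\Lambda G_Y\Lambda^\top$, and note that $\Var\langle B,G\rangle_0=|B|_0^2$.
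\end{proof}

\begin{proof}[Proofs of Theorems \ref{t1} and \ref{t2}]
Put $\Sigma_n=\Sigma^*(\theta_0,H_n)$ and $\hat\Sigma_n=\Sigma^*(\hat\theta_n^*,\hat H_n)$. Since $H_n=o_p(\varrho_n)$, the point $(\theta_0,H_n)$ is feasible with probability tending to one. So $\hat\Sigma_n\pto\Sigma_0$. As $\hat H_n\to0$, [C1] and compactness give $\hat\theta_n^*\pto\theta_0$.

By [C2] and the constant rank theorem, $\Sigma^*$ is a submersion of a neighbourhood of $(\theta_0,0)$ onto an embedded manifold $\mathcal M$. Its tangent space at $\Sigma_0$ is $\mathcal V=\dot\Sigma\R^q+\mathcal N$, of dimension $q^*$. With probability tending to one, the ball of radius $\varrho_n/2$ about $(\theta_0,H_n)$ is feasible, and its image contains the points of $\mathcal M$ within $c\varrho_n$ of $\Sigma_n$. Since $\varrho_n\ge n^{-1/4}$, Lemma \ref{proj} applies.

As $G-G'\in\mathcal N\subset\mathcal V$, we get $\mathbb T_n^*\dto|G-\Pi G|_0^2$, which is $\chi^2_{\bar p-q^*}$. If $\psi$ is structural, the differential $\dd\bar\psi$ at $\Sigma_0$ maps $\dot\Sigma u+B$ to $\dot\psi u$ for every $B\in\mathcal N$. Therefore
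\[
\sqrt n\{\psi(\hat\theta_n^*)-\psi(\theta_0)\}=\sqrt n\{\bar\psi(\hat\Sigma_n)-\bar\psi(\Sigma_n)\}\dto\dd\bar\psi(\Pi G')=\dd\bar\psi(\Pi G).
\]
The variance of the limit is the squared norm of $\dd\bar\psi$ on $\mathcal V$, which is $V^*(\psi)$.

Under $H_1$, Lemma \ref{cross} and $\varrho_n\to0$ give $\mathbb T_n^*/n\pto\min_\theta F(\Lambda A\Lambda^\top,\Sigma(\theta))>0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Here $\Sigma^*(\theta,H)=\Sigma(\theta+\iota H)$, where the linear map $\iota$ sends $\mathbb H$ onto the volatility coordinates. This gives [C2] and $q^*=q$. A smooth local left inverse of $\Sigma$, composed with $\psi$, serves as $\bar\psi$. Since $\mathcal N=\dot\Sigma\iota\mathbb H$ and $\dot\psi\iota=0$, we have $V^*=V$. Finally, $\mathcal M$ is the image under $\Sigma$ of a neighbourhood of $\theta_0$, so Lemma \ref{proj} applies with $\varrho_n=0$ too.
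\end{proof}

\begin{lemma}\label{expand}
Under [B$_r$] there are random matrices $a_{1,n},\dots,a_{r,n}$ such that, whenever $\ell\le n/2$ and $u=\ell h\le r$,
\[
\Bigl\|Q^{(\ell)}-Q_\circ^{(\ell)}-\sum_{j=1}^ra_{j,n}u^j\Bigr\|_2\le C\Bigl(u^{r+1}+\frac u{\sqrt T}+\frac{\ell\log n}n\Bigr).
\]
\end{lemma}
The proof is in Appendix \ref{appA}.

\begin{proof}[Proofs of Theorems \ref{t3} and \ref{t4}]
The Lagrange weights satisfy $\sum c_\ell=1$ and $\sum c_\ell\ell^j=0$ for $1\le j\le r$. Also $|c_\ell|\le C/\ell$. Lemma \ref{expand} thus gives
\[
\Bigl\|\hat Q-\sum_\ell c_\ell Q_\circ^{(\ell)}\Bigr\|_2\le C\{K^rh^{r+1}+(h/n)^{1/2}+n^{-1}\log n\}.
\]
The last two terms are $O((nK)^{-1/2})$ by the restriction on $K$. The summands of $Q_\circ^{(\ell)}$ are $\ell$-dependent, so $\|Q_\circ^{(\ell)}-\Lambda A\Lambda^\top\|_2\le C(\ell/n)^{1/2}$. Hence $\sum_{\ell\ne1}c_\ell(Q_\circ^{(\ell)}-Q_\circ^{(1)})$ is also $O((nK)^{-1/2})$ in $L^2$. This proves Theorem \ref{t3}.

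In Theorem \ref{t4} it follows that $\hat Q-Q_\circ^{(1)}=o_p(n^{-1/2})$. The matrix $nQ_\circ^{(1)}$ is Wishart, so $\sqrt n(\hat Q-\Sigma_0)\dto G$. By [C1], $\hat\theta_n$ is consistent and $\Sigma$ embeds a neighbourhood of $\theta_0$. Apply Lemma \ref{proj} with $\Sigma_n=\Sigma_0$, and then the delta method. The alternative is treated as in Theorem \ref{t2}.
\end{proof}

For the lower bounds we reduce to a scalar problem. Assume [D], and evaluate $\Lambda$, $A$ and $S=A^{1/2}$ at $\theta_0$. For a unit vector $e\in\R^d$ supported in one block, put $v=\Lambda Se$. We call $v$ \emph{hidden} if $v\neq0$ and $\Sigma_\perp=\Sigma_0-vv^\top>0$.

The matrix $\Sigma_\perp$ is singular only if $e$ lies in the range of $S\Lambda^\top$. By [D] and \eqref{model}, the range of $\Lambda^\top$ contains no coordinate vector. So $\Sigma_\perp>0$ for a dense set of $e$ in each block, and consequently
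\begin{equation}\label{span}
\mathcal N=\operatorname{span}\{vv^\top:\ v\text{ hidden}\}.
\end{equation}

Fix a hidden $v$. For $\sigma\in(0,1]$ and $g:\R\to\R$, consider the model with volatility matrix and drift
\begin{equation}\label{pert}
A-(1-\sigma^2)See^\top S,\qquad b(y)=-y+Se\,g(e^\top S^{-1}y).
\end{equation}
There is $c_0>0$ such that $b\in\mathcal B_r$ whenever $|g(0)|+\sum_{j=1}^r\|g^{(j)}\|_\infty\le c_0$. Such $g$ are called \emph{admissible}. The process $Z=e^\top S^{-1}Y$ solves
\[
\dd Z_t=\{-Z_t+g(Z_t)\}\dd t+\sigma\,\dd w_t,\qquad Z_0=0,
\]
for a scalar Wiener process $w$. The process $X-vZ$ is an independent Ornstein--Uhlenbeck (OU) process with drift $-x$ and volatility matrix $\Sigma_\perp$.

Put $\tau^{-2}=v^\top\Sigma_\perp^{-1}v$. Then $\tau^2v^\top\Sigma_\perp^{-1}X=Z+N$, where $N$ is a scalar OU process with drift $-x$ and volatility $\tau$, independent of $Z$. The remainder $X-v(Z+N)$ is independent of $(Z,N)$, and its law does not involve $(\sigma,g)$. Total variation distances between the models \eqref{pert} therefore equal those between the laws $\mathsf P_{\sigma,g}$ of $(Z_{t_i}+N_{t_i})_{i\le n}$.

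\begin{lemma}\label{local}
For every $\epsilon>0$ there is $c_\epsilon>0$ with the following property. Fix $t>0$ and put $\sigma_n^2=1-t/\sqrt n$. Along any subsequence on which $t\le c_\epsilon\sqrt n\,h^{r+1}$, there are admissible $g_n$ with
\[
\limsup\TV(\mathsf P_{1,g_n},\mathsf P_{\sigma_n,0})\le\epsilon t .
\]
\end{lemma}

\begin{lemma}\label{global}
Let $0<\gamma\le1$ and $\sigma_n^{-2}=1+n^{-\gamma}h^{r+1}$. There are admissible $g_{0,n}$ and $g_{1,n}$ with $\TV(\mathsf P_{1,g_{0,n}},\mathsf P_{\sigma_n,g_{1,n}})\to0$.
\end{lemma}
These lemmas are proved in Appendices \ref{appB} and \ref{appC}.

\begin{proof}[Proof of Theorem \ref{t5}]
By Remark \ref{unif}, the proofs of Theorems \ref{t1} and \ref{t4} apply along $(\theta_n,b_n)$, with centring at $\theta_n$. So the two estimators are regular and have the stated variances.

Let $\mathsf G_\Sigma$ be the law of the data when $b(y)=-y$ and $\Lambda A\Lambda^\top=\Sigma$. The vectors $X_{t_i}-e^{-h}X_{t_{i-1}}$ are then independent and normal, with covariance a known multiple of $\Sigma$. Hence, for $B_n\to B$,
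\[
\log\frac{\dd\mathsf G_{\Sigma_0+B_n/\sqrt n}}{\dd\mathsf G_{\Sigma_0}}=\langle B,G_n\rangle_0-\tfrac12|B|_0^2+o_p(1),\qquad G_n\dto G,
\]
under $\mathsf G_{\Sigma_0}$. Let $\tilde\psi_n$ be regular and put $U_n=\sqrt n\{\tilde\psi_n-\psi(\theta_0)\}$. Pass to a subsequence on which $(U_n,G_n)\dto(U,G)$ and, in case (ii), $nh^{2r+2}\ge c$. Let $f$ be bounded, with a bounded continuous derivative. By Le Cam's third lemma \cite[Theorem 6.6]{vdV}, the expectation of $f(U_n)$ under $\mathsf G_{\Sigma_0+B_n/\sqrt n}$ tends to
\[
\Phi(B)=\E\bigl[f(U)\exp\{\langle B,G\rangle_0-\tfrac12|B|_0^2\}\bigr].
\]
Regularity gives $\Phi(t\dot\Sigma u)=\E f(U+t\dot\psi u)$. Differentiating at $t=0$ yields
\begin{equation}\label{score}
\E[f(U)\langle\dot\Sigma u,G\rangle_0]=\dot\psi u\ \E f'(U).
\end{equation}

In case (ii), let $v$ be hidden. Regularity at $\theta_0$, along the drifts given by Lemma \ref{local}, shows that $|\Phi(-tvv^\top)-\Phi(0)|\le2\epsilon t\|f\|_\infty$ for each $\epsilon>0$ and all small $t>0$. Hence $\E[f(U)\langle vv^\top,G\rangle_0]=0$. By \eqref{span} and \eqref{score},
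\[
|\dot\psi u\ \E f'(U)|\le\|f(U)\|_2\,|\dot\Sigma u+B|_0\qquad(u\in\R^q,\ B\in\mathcal N).
\]
Taking $f=\arctan$ shows that $V^*(\psi)<\infty$. If $U$ has finite variance, take $f(x)=k\arctan\{(x-\E U)/k\}$ and let $k\to\infty$ to get $\Var U\ge V^*(\psi)$. In case (i), the same argument with $B=0$ gives $\Var U\ge V(\psi)$.
\end{proof}

\begin{remark}
The test also pays an unavoidable price when $q^*>q$. By \eqref{span}, some hidden $v$ then has $vv^\top\notin\dot\Sigma\R^q$, so $\Sigma_0-tn^{-1/2}vv^\top$ lies at distance of order $tn^{-1/2}$ from the model. Suppose that $nh^{2r+2}\to\infty$. By Lemma \ref{local}, a test of asymptotic level $\alpha$ over $\mathcal B_r$ has asymptotic power at most $\alpha$ against this alternative with $b(y)=-y$, however large $t$ is.
\end{remark}

\begin{proof}[Proof of Theorem \ref{t6}]
For small $\Theta_0$, [C1] and compactness give $|\theta'-\theta|\le C\|\Sigma(\theta')-\Sigma(\theta)\|$ for all $\theta\in\Theta_0$ and $\theta'\in\Theta$. If $\hat Q$ is close to $\Sigma(\theta)$, the inequality $F(\hat Q,\Sigma(\hat\theta_n))\le F(\hat Q,\Sigma(\theta))$ then implies $|\hat\theta_n-\theta|\le C\|\hat Q-\Sigma(\theta)\|$. Otherwise this bound holds because $\Theta$ is bounded. Theorem \ref{t3} with $K=2$ now gives the upper bound.

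For the lower bounds, choose $e$ so that $Se$ is proportional to the first coordinate vector. Then \eqref{pert} lowers $\theta^{(1)}$ by $c(1-\sigma^2)$ and leaves the other coordinates unchanged. The vector $v$ is nonzero by [C1]. It is hidden because $\Sigma_\perp$ dominates the volatility matrix of $(\delta,\varepsilon)$. We use the two-point inequality
\[
\mathcal R_n\ge\tfrac12|\theta^{(1)}-\theta'^{(1)}|\,\{1-\TV(\PP_{\theta,b},\PP_{\theta',b'})\}
\]
three times. With $g=0$ and $1-\sigma^2=t/\sqrt n$ for a small $t$, it gives $\mathcal R_n\ge cn^{-1/2}$. With Lemma \ref{global}, it gives $\mathcal R_n\ge cn^{-\gamma}h^{r+1}$. Finally, on a subsequence with $nh^{2r+2}\to\infty$, Lemma \ref{local} with $\epsilon=1/(2t)$ gives $\liminf\sqrt n\,\mathcal R_n\ge ct$ for every $t$.
\end{proof}

\section{Appendix}
Symbols introduced in a subsection are local to it.

\subsection{Proof of Lemma \ref{expand}}\label{appA}
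By polarization, it suffices to treat a scalar process $x_t=\mathbf c^\top Y_t$ in place of $X$. For random variables, $O(\cdot)$ refers to $\|\cdot\|_2$.

\emph{Step 1: smoothing.} Put $T_*=\max(T,\log n)$, and replace $b$ by its convolution with a mollifier of width $e^{-CT_*}$. For large $C$, Gronwall's inequality shows that $Y_t$ and $b(Y_t)$ change by at most $1/n$ on $[0,T]$. So $Q^{(\ell)}$ changes by $O(1/n)$, and the moment bounds persist on $[0,T]$.

Consider families of smooth functions $g$ that may depend on $n$ and other parameters. We write $g\in\CC^k$ if, uniformly in the family,
\[
|\partial^\alpha g(y)|\le C(1+|y|)^C\quad(|\alpha|\le k),\qquad|\partial^\alpha g(y)|\le e^{C_\alpha T_*}(1+|y|)^{C_\alpha}\quad(|\alpha|>k).
\]
Thus $b\in\CC^r$. Put $\D_e=(Se)^\top\nabla$, and write $\D_j$ when $e$ is the $j$th coordinate vector. The generator of $Y$ is $L=\frac12\sum_j\D_j^2+b^\top\nabla$.

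Its semigroup $P_s$, for $0\le s\le r$, preserves $\CC^k$ for each $k\le r$. Indeed, the first derivative of the flow is bounded because $\nabla b$ is. Each higher derivative solves a linear equation with coefficient $\nabla b$, whose forcing term is polynomial in the lower derivatives and in the derivatives of $b$ up to the same order.

\emph{Step 2: the drift contribution.} Put $a=\mathbf c^\top b$, $\D=\D_{S\mathbf c}$ and
\[
\kappa_w=a\,P_wa+\D P_wa\in\CC^0 .
\]
Apply the product rule to $x_{t+s'}-x_t$ and the martingale $P_{s-s'}a(Y_{t+s'})$, for $0\le s'\le s$. This gives
\[
\E[(x_{t+s}-x_t)a(Y_{t+s})\mid\mathcal F_t]=\int_0^s\E[\kappa_{s-s'}(Y_{t+s'})\mid\mathcal F_t]\,\dd s' .
\]
By It\^o's formula, the variable
\[
(x_{t_i+u}-x_{t_i})^2-\{\mathbf c^\top S(W_{t_i+u}-W_{t_i})\}^2-2\int_0^u\!\!\int_0^{u-w}\kappa_w(Y_{t_i+s})\,\dd s\,\dd w
\]
therefore has conditional mean zero given $\mathcal F_{t_i}$. It is $O(u^{3/2})$ and $\mathcal F_{t_{i+\ell}}$-measurable, so its sum over $i$ is $O(\sqrt{n\ell}\,u^{3/2})$. Hence
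\begin{equation}\label{dec}
Q^{(\ell)}-Q_\circ^{(\ell)}=\frac2u\int_0^uJ_w\,\dd w+O(uT^{-1/2}),\qquad
J_w=\frac1{n-\ell+1}\sum_{i=0}^{n-\ell}\int_0^{u-w}\kappa_w(Y_{t_i+s})\,\dd s .
\end{equation}
If $T<\log n$, the right side is $O(u)=O(\ell\log n/n)$, and the lemma holds with $a_{j,n}=0$. From now on $T_*=T$.

\emph{Step 3: time averages.} For $\omega\in\R$, let $\mu_\omega(g)=T^{-1}\int_0^Te^{\ii\omega t}g(Y_t)\dd t$. We claim that, uniformly in $\omega$ and $0\le s\le r$,
\begin{align}
\mu_\omega((\ii\omega+L)g)&=O(T^{-1/2})&&(g\in\CC^1),\label{m1}\\
\mu_0(P_sg-g)&=O(T^{-1/2})&&(g\in\CC^0),\label{m2}\\
\mu_\omega(\D_eg)&=O(1)&&(g\in\CC^0).\label{m3}
\end{align}
It\^o's formula gives \eqref{m1}. For \eqref{m2}, the variables $P_sg(Y_t)-g(Y_{t+s})$ are orthogonal at time distance greater than $s$, and the end effects are $O(1/T)$.

To prove \eqref{m3}, let $g$ be real and let $\varphi$ be one of $\pm\cos\omega t$, $\pm\sin\omega t$. Let $\bar Y$ solve the same equation as $Y$, started at an independent point uniform in the ball of radius $e^{-C_1T}$ about $Y_0$. For large $C_1$ we have $|\bar Y_t-Y_t|\le1$ and $\D_eg(\bar Y_t)-\D_eg(Y_t)=O(1)$ on $[0,T]$. So we may replace $Y$ by $\bar Y$.

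Given $W$, the flow is a diffeomorphism with Jacobian at least $e^{-CT}$. Hence the conditional density of $\bar Y_T$ given $W$ is at most $e^{CT}$. Let $\nu$ be the standard normal density on $\R^d$, and let $\mathbb Q$ be the product of $\nu(y)\dd y$ and Wiener measure. The law of $(\bar Y_T,W)$ then has density at most $e^{CT}/\nu(\bar Y_T)$ with respect to $\mathbb Q$.

Under $\mathbb Q$, the process $\check W_s=W_{T-s}-W_T$ is a Wiener process independent of $\bar Y_T$, and $\check Y_s=\bar Y_{T-s}$ solves $\dd\check Y=-b(\check Y)\dd s+S\,\dd\check W$. Put
\[
\check M=\int_0^T\varphi(T-s)g(\check Y_s)\,e^\top\dd\check W_s .
\]
Its stochastic exponential has $\mathbb Q$-expectation at most one. Thus, under the original law,
\[
\E\Bigl[\nu(\bar Y_T)\exp\Bigl\{\check M-\tfrac12|e|^2\int_0^Tg(\bar Y_t)^2\dd t\Bigr\}\Bigr]\le e^{CT}.
\]
It follows that $\check M\le CT+\frac12|\bar Y_T|^2+C\int_0^Tg(\bar Y_t)^2\dd t+\chi$ with $\E e^{\chi}\le1$. Using both signs of $\varphi$, we get $\check M=O(T)$. Comparing forward and backward Riemann sums gives
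\[
-\check M=\int_0^T\varphi(t)g(\bar Y_t)\,e^\top\dd W_t+\int_0^T\varphi(t)\D_eg(\bar Y_t)\,\dd t .
\]
The It\^o integral is $O(\sqrt T)$, and \eqref{m3} follows.

\emph{Step 4: high frequencies.} For $g\in\CC^k$, $0\le k\le r$ and $|\omega|\ge1$, we show by induction that
\begin{equation}\label{alias}
|\mu_\omega(g)|+|\mu_\omega(\D g)|=O(|\omega|^{-k}+|\omega|^{-1/2}T^{-1/2}).
\end{equation}
The case $k=0$ follows from \eqref{m3}. For $k\ge1$, let $\mathsf k$ be the Bessel kernel on $\R^d$ with Fourier transform $(\ii\operatorname{sgn}\omega-|z|^2/2)^{-1}$. Both $\mathsf k$ and $\nabla\mathsf k$ are integrable and decay exponentially. Put
\[
f(y)=\int\mathsf k(z)\,g(y+|\omega|^{-1/2}Sz)\,\dd z .
\]
Then $f$ and $|\omega|^{-1/2}\D f$ belong to $\CC^k$, and
\[
|\omega|g=(\ii\omega+L)f-b^\top\nabla f,\qquad
|\omega|\D g=(\ii\omega+L)\D f-\D(b^\top\nabla f)+(\D b)^\top\nabla f .
\]
Apply \eqref{m1} to the first terms. Apply the induction hypothesis to $b^\top\nabla f$ and $(\D b)^\top\nabla f$, which lie in $\CC^{k-1}$. This proves \eqref{alias}.

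\emph{Step 5: frequency zero.} We say that $\phi(w)=\mu_0(g\,\partial^\alpha P_wf)$ has \emph{level $k$} if
\[
g\in\CC^k,\qquad f\in\CC^{k+|\alpha|},\qquad k+|\alpha|\le r .
\]
We claim that, on $[0,r]$, such a $\phi$ is a random polynomial of degree less than $k$ plus $O(w^k+T^{-1/2})$. Thus each order in time costs only one derivative in space. The claim is clear for $k=0$.

For $k\ge1$ put $f_w=\partial^\alpha P_wf\in\CC^k$. Then
\[
\phi'(w)=\mu_0(gLf_w)+\mu_0(g\,[\partial^\alpha,L]P_wf).
\]
The commutator has order at most $|\alpha|$ and coefficients in $\CC^{r-|\alpha|}\subset\CC^k$. So the second term is a sum of terms of level $k$, which also have level $k-1$.

For $k=1$, write
\[
gLf_w=\tfrac12\sum_j\{\D_j(g\D_jf_w)-\D_jg\,\D_jf_w\}+g\,b^\top\nabla f_w .
\]
By \eqref{m3}, $\phi'=O(1)$, which is the claim.

For $k\ge2$, \eqref{m1} applied to $gf_w$ gives
\[
\mu_0(gLf_w)=-\sum_j\mu_0(\D_jg\,\D_jf_w)-\mu_0(Lg\cdot f_w)+O(T^{-1/2}).
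\]
The sum consists of terms of level $k-1$. The derivative in $w$ of $\mu_0(Lg\cdot f_w)$ is $\mu_0(Lg\cdot\partial^\alpha P_wLf)$, which has level $k-2$. Integration in $w$ completes the induction.

The term $\mu_0(aP_wa)$ has level $r$. For the other part of $\kappa_w$, Duhamel's formula reads
\[
\D P_wa=P_w\D a+\int_0^wP_{w-s}\{(\D b)^\top\nabla P_sa\}\,\dd s .
\]
By \eqref{m2}, $\mu_0(\D P_wa)$ equals $\mu_0(\D a)+\int_0^w\mu_0((\D b)^\top\nabla P_sa)\dd s+O(T^{-1/2})$, and the integrand has level $r-1$. Altogether, there is a random polynomial $\mathsf p$ of degree less than $r$ with
\begin{equation}\label{poly}
\mu_0(\kappa_w)=\mathsf p(w)+O(w^r+T^{-1/2}).
\end{equation}

\emph{Step 6: conclusion.} Up to end effects of size $O(u^2/T)$, $J_w$ equals $hT^{-1}\int_0^T\varphi_w(t)\kappa_w(Y_t)\dd t$, where $\varphi_w(t)=\sum_{i\in\mathbb Z}1_{[0,u-w]}(t-ih)$. This function is $h$-periodic with mean $(u-w)/h$, and its $m$th Fourier coefficient has modulus at most $1/|m|$. Apply \eqref{alias} with $k=r$ to $aP_wa$ and $P_wa$, at the frequencies $2\pi m/h$, and sum over $m\neq0$. We obtain
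\[
J_w=(u-w)\mu_0(\kappa_w)+O(h^{r+1}+uT^{-1/2}).
\]
Insert this and \eqref{poly} into \eqref{dec}. Since $2u^{-1}\int_0^u(u-w)\mathsf p(w)\dd w$ is a linear combination of $u,\dots,u^r$ with coefficients independent of $\ell$, the lemma follows.\qed

\subsection{Proof of Lemma \ref{local}}\label{appB}
Fix $\kappa_0\ge1$. Put $\kappa=\kappa_0$ if $h\le(\log n)^{-3}$, and $\kappa=(\log n)^2$ otherwise. Set
\[
\lambda=\frac\kappa h,\qquad k=\sqrt{2\lambda},\qquad a^2=\frac t{2\sqrt n},\qquad g(z)=ak\cos kz,\qquad m=\Bigl\lceil\frac{(\log n)^2}\kappa\Bigr\rceil .
\]
For large $n$ we have $(m+1)h\le1$. The function $g$ is admissible when $ak^{r+1}$ is small. This holds for large $n$ if $t\le c(\kappa_0)\sqrt n\,h^{r+1}$. We shall prove that
\begin{equation}\label{KL}
\mathrm{KL}(\mathsf P_{1,g}\,\|\,\mathsf P_{\sigma_n,0})\le Cna^4\kappa_0^{-2}+o(1),
\end{equation}
with $C$ independent of $\kappa_0$ and $t$. Since $na^4=t^2/4$, Pinsker's inequality then gives the lemma for large $\kappa_0$. In the rest of the proof, $s$ and $t$ denote times.

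\emph{Step 1: reduction to a short window.} Write $x=Z+N$, and let $\E_0$ refer to the case $(\sigma,g)=(1,0)$. In that case $x$ is an OU process, with standardized innovations $\beta_1,\beta_2,\dots$ on the grid. With $\rho=1/(1+\tau^2)<1$, the process $U=Z-\rho x$ is an OU process independent of $x$, with squared volatility $1-\rho$.

The ratio of the $i$th transition densities of $\mathsf P_{\sigma_n,0}$ and $\mathsf P_{1,0}$ is $\ell(\beta_i)$, where $\ell$ is the density of $N(0,1-2\rho a^2)$ with respect to $N(0,1)$. The Girsanov density for $(1,g)$ is
\[
\mathcal E_t=\exp(aM_t-\tfrac12a^2\langle M\rangle_t),\qquad M_t=\int_0^tk\cos(kZ_s)\,\dd w_s .
\]

Use the chain rule for the divergence. The first $m$ observations contribute at most $Cma^2(1+\kappa)=o(1)$. For $i>m$, convexity allows us to condition also on the path of $(Z,N)$ up to $t_{i-m-1}$. By the Markov property, we are left with a window $[0,t_{m+1}]$ and a fixed initial state.

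In this window let $\mathcal G=\sigma(\beta_1,\dots,\beta_{m+1})$ and $\beta=\beta_{m+1}$. For $j=m,m+1$ put $\mathbb L_j=\E_0[\mathcal E_{t_j}\mid\mathcal G]$. This is the likelihood ratio of the first $j$ observations, because $\beta$ is independent of the past at time $t_m$. The contribution of the window is
\begin{equation}\label{chi}
\E_0\Bigl[\mathbb L_{m+1}\log\frac{\mathbb L_{m+1}}{\mathbb L_m\ell(\beta)}\Bigr]\le\E_0\frac{\{\mathbb L_{m+1}-\mathbb L_m\ell(\beta)\}^2}{\mathbb L_m\ell(\beta)} .
\end{equation}
Below, $O(\cdot)$ and $o(\cdot)$ hold in every $L^j$, $j<\infty$, under $\E_0$, with constants polynomial in the initial value of $Z$. That value has uniformly bounded moments under $(1,g)$.

\emph{Step 2: expansion in $a$.} Put $M'=M_{t_m}$ and $M''=M_{t_{m+1}}-M'$. Since $\langle M\rangle\le C(\log n)^2$ on the window,
\[
\mathcal E_{t_{m+1}}-\mathcal E_{t_m}=aM''+a^2\Bigl\{M'M''+\tfrac12M''^2-\lambda\int_{t_m}^{t_{m+1}}\cos^2(kZ_t)\,\dd t\Bigr\}+o(a^2).
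\]
It\^o's formula for $\sin kZ$ gives $M'=\operatorname{Im}\int y_te^{\ii kZ_t}\nu'(\dd t)$, and the same for $M''$ with $\nu''$. Here
\[
\nu'=\delta_{t_m}-\delta_0+\lambda1_{[0,t_m]}\dd t,\qquad\nu''=\delta_{t_{m+1}}-\delta_{t_m}+\lambda1_{[t_m,t_{m+1}]}\dd t,
\]
with $y_t=1$ at the three atoms and $y_t=1+2\ii Z_t/k$ elsewhere.

Given $\mathcal G$, the process $Z$ is Gaussian. For a linear functional $D$ of $Z$ and a polynomial $\mathsf p$,
\begin{equation}\label{shift}
\E_0[\mathsf p(Z)e^{\ii kD}\mid\mathcal G]=e^{\ii k\E_0[D|\mathcal G]-\lambda\Var(D|\mathcal G)}\,\E_0\bigl[\mathsf p\bigl(Z+\ii k\Cov(Z,D\mid\mathcal G)\bigr)\mid\mathcal G\bigr].
\end{equation}
For $t\ge t_m$, the conditional variances of $Z_t$ and $Z_s+Z_t$ are at least $\Var U_t\ge cmh$. This is where the latency of $Z$ is used. As $\lambda mh\ge(\log n)^2$, all terms with these phases are $O(n^{-2})$. Therefore
\begin{equation}\label{second}
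a^{-2}(\mathbb L_{m+1}-\mathbb L_m)=-\frac\kappa2+\frac12\iint\mathsf c\,\dd\nu'\dd\nu''+\frac14\iint\mathsf c\,\dd\nu''\dd\nu''+o(1),
\end{equation}
where $\mathsf c(s,t)=\operatorname{Re}\E_0[\bar y_sy_te^{\ii k(Z_t-Z_s)}\mid\mathcal G]$.

\emph{Step 3: the kernel $\mathsf c$.} Let $u=t-s\ge0$ and $D=Z_t-Z_s=w_t-w_s-\int_s^tZ$. Let $\mu$ and $\varsigma^2$ be its conditional mean and variance. We have $\E_0[w_t-w_s\mid\mathcal G]=\sqrt\rho\sum_j\beta_j\int_s^tf_j$, with deterministic $f_j=h^{-1/2}(1+O(h))1_{[t_{j-1},t_j]}$. Consequently
\[
\mu=O(uh^{-1/2}),\qquad\varsigma^2=u+O(u^2/h),\qquad\varsigma^2\ge\Var(U_t-U_s)\ge cu .
\]
The conditional covariances of $D$ with $Z_s$ and $Z_t$ are $O(uh^{-1/2})$. If $s\ge t_m$, then more precisely $\mu=uh^{-1/2}\{\sqrt\rho\,\beta+O(\sqrt h)\}$.

The difference between $\mathsf c$ and $\E_0[\cos kD\mid\mathcal G]$ is a bounded linear combination of the conditional means of $k^{-1}Z_s\sin kD$, $k^{-1}Z_t\sin kD$ and $k^{-2}Z_sZ_t\cos kD$. By \eqref{shift}, these are $O((uh^{-1/2}+\lambda^{-1})e^{-c\lambda u})$. Absorbing powers of $\lambda u$ into the exponential, we get
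\[
\mathsf c(s,t)=e^{-\lambda\varsigma^2}\cos k\mu+O(\kappa^{-1}\sqrt h\,e^{-c\lambda u})=e^{-\lambda\varsigma^2}+O(\kappa^{-1}e^{-c\lambda u}).
\]
For $s\ge t_m$, one more term of the cosine gives
\[
\mathsf c(s,t)=e^{-\lambda\varsigma^2}-\rho\beta^2\frac{\lambda u^2}he^{-\lambda u}+O\bigl((\kappa^{-2}+\kappa^{-1}\sqrt h)e^{-c\lambda u}\bigr).
\]

The term $e^{-\lambda\varsigma^2}$ is non-random. The integral of $e^{-c\lambda|t-s|}$ is $O(1)$ against $|\nu'|\otimes|\nu''|$, and against the parts of $|\nu''|\otimes|\nu''|$ that involve an atom. It is $O(\kappa)$ against the remaining part. Moreover,
\[
\frac{\lambda^2}4\iint_{[t_m,t_{m+1}]^2}\frac{\lambda(t-s)^2}he^{-\lambda|t-s|}\,\dd s\,\dd t=1+O(\kappa^{-1}).
\]
So \eqref{second} equals a non-random number minus $\rho\beta^2$, up to $O(\kappa^{-1})+o(1)$. Its expectation is zero, which identifies that number:
\[
\mathbb L_{m+1}-\mathbb L_m=a^2\{-\rho(\beta^2-1)+O(\kappa^{-1})+o(1)\}.
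\]

On the other hand, $\mathbb L_m\{\ell(\beta)-1\}=a^2\{-\rho(\beta^2-1)+o(1)\}$, so the leading terms cancel in \eqref{chi}. By Jensen's inequality, $1/\{\mathbb L_m\ell(\beta)\}=O(1)$. H\"older's inequality now bounds \eqref{chi}, averaged over the initial state, by $a^4\{C\kappa^{-2}+o(1)\}$. Summation over $i$ proves \eqref{KL}.\qed

\subsection{Proof of Lemma \ref{global}}\label{appC}
The \emph{iterated integrals of length $l$} of functions $(f_1,f_2,f_3)$ on $[0,1]$ are the numbers $\int_{0<y_1<\dots<y_l<1}f_{i_1}(y_1)\cdots f_{i_l}(y_l)\,\dd y$. We use the following facts; see \cite[Chapter 7]{FV}.
\begin{itemize}
\item A product of iterated integrals is a universal linear combination of iterated integrals whose length is the sum of the lengths.
\item Those of length at most $D$ form the \emph{signature}, a point of the free nilpotent Lie group $\mathbb G$ of step $D$ over $\R^3$. Concatenation corresponds to the group product, and rescaling to dilation.
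\item By Chow's theorem, the one-parameter subgroups through a basis of $\R^3$ generate $\mathbb G$.
\end{itemize}

\begin{lemma}\label{sig}
Fix $D\ge1$. For small $a>0$ put $\sigma_0=1$ and $\sigma_1=(1+a^2)^{-1/2}$. There are smooth $1$-periodic functions $V_0,V_1$ with $\|V_i\|_{C^{r+1}}\le C_Da$ such that the two triples $(1,\mathfrak s_i,\mathfrak m_i)$, where
\[
\mathfrak s_i=\sigma_i^{-1}e^{V_i},\qquad\mathfrak m_i=\sigma_i^{-1}e^{-V_i}\qquad(i=0,1),
\]
have the same iterated integrals of length at most $D$.
\end{lemma}
\begin{proof}
The vectors $E(z)=(1,z,z^2/2)$, $z\in\{-1,0,1\}$, form a basis of $\R^3$. So $\mathbb G$ is covered by the images of the countably many maps
\[
\mathbf t\longmapsto\exp(\mathbf t_1E(z_1))\cdots\exp(\mathbf t_lE(z_l)),\qquad z_j\in\{-1,0,1\}.
\]
By Sard's theorem, one of them is a submersion at some point. It is polynomial and commutes with dilations. Hence it is a submersion at a point $\mathbf t^0$ of the open simplex $\{\mathbf t_j>0,\ \sum\mathbf t_j=1\}$. Its restriction to the simplex is then a submersion at $\mathbf t^0$ into the hypersurface $\mathbb G_1\subset\mathbb G$ on which the first coordinate equals one.

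Let $\phi\in C_c^\infty(0,1)$ with $0\le\phi\le1$. Divide $[0,1]$ into consecutive intervals of lengths $\mathbf t_j$, and let $z_{\mathbf t}$ equal $z_j\phi$, rescaled, on the $j$th of them. Put
\[
\vartheta=\frac{\beta+z_{\mathbf t}^2}{1+\sqrt{1+\alpha^2(\beta+z_{\mathbf t}^2)}} .
\]
The signature of $(1,z_{\mathbf t},\vartheta)$ lies in $\mathbb G_1$ and is smooth in $(\mathbf t,\alpha,\beta)$ for small $\alpha,\beta$. At $\alpha=\beta=0$ it is a polynomial in $\mathbf t$, whose coefficients tend to those of the map above as $\phi\to1$ in $L^1$. So we can fix $\phi$ such that it is still a submersion at $\mathbf t^0$.

By the implicit function theorem, for small $(\alpha,\beta)$ there is $\mathbf t(\alpha,\beta)$ near $\mathbf t^0$ for which the signature does not depend on $(\alpha,\beta)$. Define $\sigma^{-2}=1+\alpha^2\beta$ and $\sinh V=\sigma\alpha z_{\mathbf t}$. Then
\[
\sigma^{-1}e^{\pm V}=1\pm\alpha z_{\mathbf t}+\alpha^2\vartheta .
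\]
Thus $(1,\sigma^{-1}e^V,\sigma^{-1}e^{-V})$ is the image of $(1,z_{\mathbf t},\vartheta)$ under a linear map depending only on $\alpha$. Fix a small $\beta_0>0$, and take $\alpha=a/\sqrt{\beta_0}$ with $\beta=0$ and with $\beta=\beta_0$.
\end{proof}

\emph{Step 1: the two models.} Apply Lemma \ref{sig} with $a^2=n^{-\gamma}h^{r+1}$ and a large fixed $D$. Put
\[
\gamma'=\frac\gamma{8r+8},\qquad R=n^{\gamma'}h^{-1/2},\qquad\epsilon=\frac{n^{-\gamma'}}R,\qquad J=\lfloor n^{\gamma'}/h\rfloor,
\]
and $g_i(x)=(1-\sigma_i^2)x-\sigma_i^2V_i'(x/\epsilon)/(2\epsilon)$. These functions are admissible for large $n$, because $a^2\epsilon^{-2r-2}=n^{-\gamma/2}$.

We write $x\approx y$ if $|x-y|\le n^{C-cD}$ for large $n$, with $c,C$ independent of $D$. The numbers $R$, $J$ and $1/\epsilon$ are at most $n^2$, so fixed powers of them do not affect this relation.

With $\mathfrak s_i,\mathfrak m_i$ evaluated at $x/\epsilon$, the generator of $Z$ in model $i$ is
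\[
L_iu=\frac{e^{x^2}}{2\mathfrak m_i}\Bigl(\frac{e^{-x^2}u'}{\mathfrak s_i}\Bigr)' .
\]
It is self-adjoint in $L^2(\pi_i)$, where $\pi_i=\mathfrak m_ie^{-x^2}\dd x$. Its Dirichlet form is $\mathcal D_i(u)=\frac12\int u'^2\mathfrak s_i^{-1}e^{-x^2}\dd x$, and
\begin{equation}\label{sob}
u(0)^2\le C\{\|u\|_{L^2(\pi_i)}^2+\mathcal D_i(u)\}.
\end{equation}

Let $(\lambda_j,e_j)_{j\ge0}$ be the eigenvalues and orthonormal eigenfunctions of $-L_0$. Since $\frac12\le\mathfrak s_i,\mathfrak m_i\le2$, the min-max principle and comparison with the OU operator give $j/4\le\lambda_j\le4j$. In particular $\lambda_J=o(R^2)$. For $j\le J$ we also have the Agmon-type bound
\begin{equation}\label{tail}
\int_{|x|>R/3}(e_j^2+e_j'^2)e^{-x^2}\dd x\le e^{-R/2}.
\end{equation}
To see this, put $u=e^{\min(|x|,R)}e_j$ and test the eigenvalue equation against $e^{\min(|x|,R)}u$. Also expand $\int(u'-xu)^2e^{-x^2}\dd x\ge0$, which gives $\int x^2u^2e^{-x^2}\dd x\le\int(u'^2+u^2)e^{-x^2}\dd x$. Together these yield
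\[
\int(u'^2+x^2u^2)e^{-x^2}\dd x\le C(1+\lambda_j)\int u^2e^{-x^2}\dd x .
\]
The part of the right side with $x^2>2C(1+\lambda_j)$ is absorbed by the left side. The rest is at most $e^{o(R)}$, and \eqref{tail} follows.

\emph{Step 2: transfer of the eigenfunctions.} Consider a cell $[x_0,x_0+\epsilon]$, $x_0\in\epsilon\mathbb Z$, that meets $[-R,R]$. Put $x=x_0+\epsilon y$ and $\mathbf u=(u,u'/(R\mathfrak s_i))^\top$, where the prime refers to $x$. The equation $L_iu=-\lambda u$ becomes
\[
\frac{\dd\mathbf u}{\dd y}=n^{-\gamma'}\begin{pmatrix}0&\mathfrak s_i(y)\\-2\lambda R^{-2}\mathfrak m_i(y)&2(x_0+\epsilon y)/R\end{pmatrix}\mathbf u .
\]
The matrix is bounded for $0\le\lambda\le R^2$. So $|\mathbf u|$, like $e^{-x^2}$, varies by a bounded factor on the cell.

Let $f$ satisfy $\|f^{(l)}\|_\infty\le C_lR^l$ for all $l\ge0$. Truncate the Picard series of $\mathbf u$, and the Taylor series in $y$ of $f(x)e^{x_0^2-x^2}$, after $D'=\lfloor(D-1)/5\rfloor$ terms. The errors are $O(n^{-\gamma'D'})$ for a unit initial vector. After truncation, the end value of $\mathbf u$ is a linear combination of iterated integrals of length at most $D$, with coefficients independent of $i$. The same holds for $\epsilon^{-1}e^{x_0^2}\int_{\rm cell}fu\hat u\,\dd\pi_i$, where $\hat u$ is a second solution, possibly with another $\lambda$. By Lemma \ref{sig}, for common unit initial vectors these quantities agree in the two models up to $O(n^{-\gamma'D'})$.

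For $j\le J$, define $\tilde e_j$ as follows. On each cell, solve $L_1u=-\lambda_ju$ with the same initial vector $\mathbf e_j(x_0)$ as $e_j$ has in model $0$. Add a cubic polynomial with a double zero at $x_0$ to remove the mismatch at the right end. The result is $C^1$ and piecewise smooth. Multiply it by a smooth cutoff that equals one on $[-R/2,R/2]$ and vanishes outside $[-R,R]$.

We have $\sum_{x_0}\epsilon e^{-x_0^2}|\mathbf e_j(x_0)|^2\le C(1+\lambda_j/R^2)\le C$. Summing the errors over the cells and using \eqref{tail}, we obtain, for $j,k\le J$,
\begin{equation}\label{quasi}
\tilde e_j(0)=e_j(0),\qquad\|(L_1+\lambda_j)\tilde e_j\|_{L^2(\pi_1)}\approx0,\qquad\int f\tilde e_j\tilde e_k\,\dd\pi_1\approx\int fe_je_k\,\dd\pi_0 .
\end{equation}

\emph{Step 3: the transition densities.} Let $p_i(x,y)$ be the transition density over time $h$ with respect to $\pi_i$. Put $\bar\pi_i=\pi_i+\delta_0$, and let $\|\cdot\|_{(i)}$ be the norm of $L^2(\bar\pi_i\otimes\pi_i)$. Define
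\[
\mathsf K_0=\sum_{j\le J}e^{-\lambda_jh}e_j\otimes e_j,\qquad
\mathsf K=\sum_{j\le J}e^{-\lambda_jh}e_j\otimes\tilde e_j,\qquad
\mathsf K_1=\sum_{j\le J}e^{-\lambda_jh}\tilde e_j\otimes\tilde e_j .
\]
By \eqref{sob} and $\lambda_j\ge j/4$, we have $\|p_0-\mathsf K_0\|_{(0)}\approx0$ and $\|p_0\|_{(0)}\le n^C$.

Duhamel's formula, \eqref{sob}, \eqref{quasi} and the bound $\mathcal D_1(e^{sL_1}u)\le s^{-1}\|u\|^2_{L^2(\pi_1)}$ show that $e^{hL_1}\tilde e_j\approx e^{-\lambda_jh}\tilde e_j$ in $L^2(\bar\pi_1)$. Hence $\|p_0\|_{(0)}^2$, $\|\mathsf K_1\|_{(1)}^2$ and $\langle p_1,\mathsf K_1\rangle_{(1)}$ are all $\approx\sum_{j\le J}e^{-2\lambda_jh}\{1+e_j(0)^2\}$. It follows that
\[
0\le\|p_1-\mathsf K_1\|_{(1)}^2\approx\|p_1\|_{(1)}^2-\|p_0\|_{(0)}^2 .
\]
The construction can be repeated with the two models exchanged. So the negative of the right side is also $\approx$ a nonnegative number, and we conclude that $\|p_1-\mathsf K_1\|_{(1)}\approx0$.

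\emph{Step 4: telescoping.} For a Borel set $E\subset\R^n$, put $\Phi(x_1,\dots,x_n)=\PP((x_l+N_{t_l})_{l\le n}\in E)$. The precision matrix of $(N_{t_l})_{1\le l\le n}$ has diagonal entries $O(1/h)$. Therefore $|\partial_{x_l}^k\Phi|\le C_kh^{-k/2}\le C_kR^k$, uniformly in $E$ and $l$.

For $1\le l\le n+1$, let $\mathsf H_l$ be the integral of $\Phi$ over a chain $x_0=0,x_1,\dots,x_{n+1}$ with the following kernels. Steps before the $l$th use $p_0(x,y)\pi_0(\dd y)$. The $l$th step uses the signed kernel $\mathsf K(x,y)\pi_1(\dd y)$. Later steps use $p_1(x,y)\pi_1(\dd y)$. The law of $x_{l-1}$ has a density with respect to $\bar\pi_0$ whose $L^2$ norm is at most $n^C$.

Since $\mathsf K(0,\cdot)=\mathsf K_1(0,\cdot)$, we have $\mathsf H_1\approx\mathsf P_{\sigma_1,g_1}(E)$. The function $e_0$ is constant and $\tilde e_0\approx e_0$ in $L^2(\pi_1)$. So \eqref{quasi} gives $\int\mathsf K(\cdot,y)\pi_1(\dd y)\approx1$ in $L^2(\pi_0)$, and $\mathsf H_{n+1}\approx\mathsf P_{1,g_0}(E)$.

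The integrals $\mathsf H_l$ and $\mathsf H_{l+1}$ differ only in steps $l$ and $l+1$. By Step 3 and the Cauchy--Schwarz inequality, we may replace $p_i$ by $\mathsf K_i$ in these two steps, with an error $\approx0$. Let $f$ be $\Phi$ as a function of $x_l$ alone. After integration in $x_l$, the difference of the two integrands is
\[
\sum_{j,k\le J}e^{-(\lambda_j+\lambda_k)h}e_j(x_{l-1})\,\tilde e_k(x_{l+1})\Bigl\{\int f\tilde e_j\tilde e_k\,\dd\pi_1-\int fe_je_k\,\dd\pi_0\Bigr\}.
\]
By \eqref{quasi}, the expression in braces is $\approx0$ uniformly in the other variables. All the remaining steps use probability kernels, so $\mathsf H_l\approx\mathsf H_{l+1}$.

Summing over $l$ gives $\TV(\mathsf P_{1,g_0},\mathsf P_{\sigma_1,g_1})\le n^{C-cD}$. This tends to zero once $D$ is large enough.\qed

\end{document}
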